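# The capacity of a shutter schedule for compressed sensing with frame differences

Claude

*Autonomous unpublished manuscript*

## Abstract

A camera with a diffuser and a rolling shutter can image point-source transient events (PSTEs) far above its frame rate by minimizing the $\ell^1$ norm of frame differences. The existing guarantee for this method deteriorates quadratically with the length of the movie. We show that the true dependence on length is determined by the times at which the shutter revisits each pixel. To every readout schedule we attach a deterministic number, its capacity. With a Gaussian point spread function, the capacity is, up to logarithmic factors, the largest number of changes per frame that the method can always recover. The guarantee is stable under noise and allows moving sources. For a rolling shutter reading $L$ lines per sample from an $n\times n$ sensor, over $T$ samples covering at least one sweep, the capacity has order $\rho(L-\rho)+n^2/T^2$, where $\rho=n\bmod L$ and $L\le n/2$. A suitable remainder therefore permits recovery of movies of every length. If $L$ divides $n$, a single flickering pixel is eventually lost, even when half of the sensor is read at each sample.

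## 1. Introduction

Characterizing a PSTE requires fast sampling over a wide field of view. One inexpensive way to obtain both is to spread light over the focal plane array (FPA) with a diffuser and to treat each group of lines read by a rolling shutter as a compressed measurement of the whole scene [2, 3]. Qiu et al. [1] run such a system over many sweeps of the shutter. They reconstruct by penalizing frame differences, a regularizer used earlier with coded apertures [4].

Their error bound for $T$ frames requires a restricted isometry constant below $(4T)^{-1}$. For a random point spread function (PSF), this is guaranteed with about $kT^2$ measurements per frame, ignoring logarithms. The bound also requires the changes to concentrate on one fixed set of $k$ pixels. Its hypothesis treats each sample separately, so it cannot distinguish one readout order from another. We ask: *which readout schedules allow recovery of arbitrarily long movies, and with how many changes per frame?*

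Guarantees for sparse increments were also obtained by Ba et al. [5] and Kazemipour [6]. In that line of work, later sensing matrices reuse rows of the first, so increments are measured directly. Consecutive samples of a rolling shutter share no pixels. Modified readout orders have been proposed as camera designs [7], and ambiguities at harmonics of the frame rate are familiar in other settings [8, 9]. Cai and Xu [10] found a square-root measurement law for total variation minimization of a single one-dimensional signal under unstructured Gaussian measurements. To our knowledge, no earlier work gives a recovery threshold as a function of the readout schedule.

Sections 2 and 3 describe the imaging system and the algorithm. Section 4 defines the capacity, gives recovery and failure theorems that match up to logarithms for every schedule, and computes the capacity of a rolling shutter. Section 5 draws consequences for shutter design. The proofs are in Appendix A.

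## 2. Imaging System Overview

The FPA has $P=n_1n_2\ge2$ pixels, indexed by $\mathbb Z_{n_1}\times\mathbb Z_{n_2}$. The diffuser acts by cyclic convolution with the PSF $\zeta$, written $Hv=\zeta*v$.

A *schedule* is a deterministic sequence of pixel sets $\Omega_0,\Omega_1,\dots$, each of size $M\ge1$, with some period $\tau$. Any finite sequence of such sets becomes a schedule by repetition. A movie $x^*\in\mathbb R^{P\times T}$ produces the measurements

$$
y^{(t)}=A^{(t)}x^{*(t)}+z^{(t)},\qquad A^{(t)}v=\frac1{\sqrt M}(Hv)\big|_{\Omega_t},\qquad \|z^{(t)}\|_2\le\epsilon, \tag{1}
$$

for $0\le t<T$.

A *rolling shutter* cycles through a list $p_0,\dots,p_{N-1}$ of distinct pixels:

$$
\Omega_t=\{p_{i\bmod N}: tM\le i<(t+1)M\},\qquad N=RM+r,\quad 0\le r<M .
$$

We assume $2M\le N\le P$, and we may take $\tau=N$. The shutter is *locked* if $r=0$, in which case every sweep divides the pixels into the same groups. Otherwise it *slips*.

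## 3. Algorithm Overview

All movies are taken to vanish at negative times. The *variation* of a movie is

$$
V(x)=\sum_{t=0}^{T-1}\|x^{(t)}-x^{(t-1)}\|_1 .
$$

We use the same notation for a scalar light curve $f\in\mathbb R^T$. The differences algorithm, in the constrained form analyzed in [1], returns

$$
\hat x\in\arg\min\big\{V(x):\ \|A^{(t)}x^{(t)}-y^{(t)}\|_2\le\epsilon\ \text{ for all } 0\le t<T\big\}. \tag{2}
$$

Let $\sigma_k(v)$ be the $\ell^1$ distance from $v$ to the $k$-sparse vectors, and put

$$
\Sigma_k(x)=\sum_{t=0}^{T-1}\sigma_k\big(x^{(t)}-x^{(t-1)}\big).
$$

Thus $\Sigma_k(x)=0$ when at most $k$ pixels change at each step. These pixels may differ from step to step, and the frames may become dense.

## 4. Theoretical Characterization

### 4.1 The Capacity of a Schedule

Suppose pixel $p$ is read at time $t<T$. Let $s$ be the time of its previous read, with $s=-1$ if there is none. We call $e=(p,s,t)$ a *gap*, and we call it *initial* if $s=-1$. Write

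$$
p_e=p,\qquad J_e=\{s+1,\dots,t\},\qquad \Delta_ex=x^{(t)}-x^{(s)} .
$$

For a movie or light curve $x$ and a probability measure $\mu$ on $\{0,\dots,T-1\}$, define

$$
Q(x,\mu)=\sum_e\frac{\|\Delta_ex\|_2^2}{\mu(J_e)},
$$

with $0/0=0$ and $a/0=\infty$ for $a>0$.

**Definition.** For a nonzero light curve $f$, let

$$
\kappa_T(f)=\min_\mu\frac{Q(f,\mu)}{V(f)^2}.
$$

The *capacity* of the schedule over $T$ frames is $\kappa_T=\min_{f\ne0}\kappa_T(f)$.

The minima exist by homogeneity, compactness and lower semicontinuity.

The capacity involves only the read times. If $\mu(t)$ is proportional to $|f(t)-f(t-1)|$, each pixel contributes at most 1 to $Q/V^2$. It contributes less when rises and falls of $f$ cancel inside its gaps. One can therefore think of $\kappa_T$ as the effective number of pixels that witness the variation of the best-hidden light curve.

Concentrating both $f$ and $\mu$ on the last frame shows that

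$$
\kappa_T\le M. \tag{3}
$$

By Cauchy–Schwarz, equality holds if the same pixels are read at every sample.

### 4.2 Reconstruction Error Bounds

**Theorem 1.** *Fix a schedule of period $\tau$ and $\eta\in(0,1)$. Let $\zeta$ have independent, mean-zero, variance-one, $S$-subgaussian entries. With probability at least $1-\eta$, the following holds simultaneously for all positive integers $T,k$ satisfying*

$$
\kappa_T\ge C_S\,k\log(2\tau)\big[\log^4(2P\tau)+\log(1/\eta)\big]. \tag{4}
$$

*For every movie $x^*$ and all noise as in (1), every solution of (2) has error $h=\hat x-x^*$ satisfying*

$$
\max_{t<T}\|h^{(t)}\|_2\le\frac{\Sigma_k(x^*)}{\sqrt k}+5T\epsilon, \tag{5}
$$

$$
\frac1T\sum_{t<T}\|h^{(t)}-h^{(t-1)}\|_2\le\frac{\Sigma_k(x^*)}{T\sqrt k}+116\sqrt{\frac M{\kappa_T}}\;\epsilon . \tag{6}
$$

*The constant $C_S$ depends only on $S$.*

In particular, without noise, all movies with at most $k$ changes per frame are recovered exactly. Inequality (5) has the form of the bound in Section 4.2 of [1], but it controls every frame and needs no common support. The length of the movie enters (4) only through $\kappa_T$.

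### 4.3 Failure above the Capacity

The converse needs only a stationary source of varying brightness.

**Theorem 2.** *Fix a schedule, $\eta\in(0,1)$, and a nonzero movie $x^{*(t)}=f(t)v$. Put $k=\|v\|_1^2/\|v\|_2^2$. Let $\zeta$ have independent standard Gaussian entries. With probability at least $1-\eta$, there is a movie $\tilde x$ with $A^{(t)}\tilde x^{(t)}=A^{(t)}x^{*(t)}$ for all $t<T$ and*

$$
V(\tilde x)\le\frac6\eta\sqrt{\frac{\kappa_T(f)\log(3P)}{k}}\;V(x^*). \tag{7}
$$

*Moreover, every schedule admits a nonnegative light curve with $\kappa_T(f)\le4\kappa_T$.*

Since $\tilde x$ is feasible, every solution of (2) also satisfies (7). With noiseless data, so does every minimizer of the penalized least-squares objective of [1], for any positive regularization parameter.

If $v$ is the indicator of a set of pixels, then $k$ is the size of that set. Once $k$ is a large multiple of $\kappa_T\log P$, the algorithm discards most of the variation of some nonnegative $k$-pixel source. Theorems 1 and 2 therefore identify $\kappa_T$ as the recovery threshold up to logarithms. They also show that, to this accuracy, arbitrary moving sources are no harder than the worst stationary one.

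### 4.4 The Capacity of a Rolling Shutter

**Theorem 3.** *For a rolling shutter, put*

$$
K_T=\frac{r(M-r)}N+\frac N{T^2}.
$$

*(a) If $T\ge N/M$, there is a light curve $f$ with values in $[0,1]$ and $V(f)\ge T/4$ such that*

$$
\tfrac1{10}K_T\le\kappa_T\le\kappa_T(f)\le256K_T .
$$

*(b) If $r>0$, then*

$$
\frac{r(M-r)}{N+M-2r}\le\inf_{T\ge1}\kappa_T\le\limsup_{T\to\infty}\kappa_T\le\Big(1-\frac{2M}N\Big)^{-2}\frac{r(M-r)}{N-r}.
$$

As $M/N\to0$, both bounds in (b) equal $(1+O(M/N))\,r(M-r)/N$. The upper bound comes from a triangle wave with one period per sweep. For long movies, an asymptotically worst light curve thus oscillates at the frame rate, far below the Nyquist limit of the samples.

Combining the three theorems locates the recovery threshold.

**Corollary 4.** *There are absolute constants $c,C>0$ such that the following holds for a rolling shutter, a standard Gaussian PSF and $T\ge N/M$.*

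*(a) If $k\le cK_T/\log^5P$, then with probability at least $0.99$, (5) and (6) hold for all movies.*

*(b) If $k\ge CK_T\log P$, then any given set of $k$ pixels supports a fixed movie with values in $[0,1]$ for which, with probability at least $0.99$, every solution of (2) satisfies*

$$
\frac1T\sum_{t<T}\|\hat x^{(t)}-x^{*(t)}\|_2\ge\frac{\sqrt k}{16}.
$$

The frames in (b) have norm at most $\sqrt k$. The error is therefore a fixed fraction of the signal, even when $\epsilon=0$.

## 5. Practical Considerations

### 5.1 Choosing the Number of Lines

Suppose the shutter reads $L\le n/2$ lines per sample from an $n\times n$ FPA, and let $\rho=n\bmod L$. Then $N=n^2$, $M=Ln$ and $r=\rho n$, so

$$
K_T=\rho(L-\rho)+\frac{n^2}{T^2}.
$$

For the $128\times128$ FPA of [1], the first term takes the following values.

| Lines per sample $L$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 64 |
|---|---|---|---|---|---|---|---|---|
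| $\rho(L-\rho)$ | 2 | 0 | 6 | 8 | 10 | 0 | 14 | 0 |

The restricted isometry heuristic of [1] suggests a feasible support size proportional to $L$. For worst-case long movies, the threshold is not even monotone in $L$. With $\rho$ near $L/2$ it has order $L^2$, up to logarithms, so the number of lines should scale with the diameter of the source.

The double shutter of [1] is the rolling shutter with line order $0,n/2,1,n/2+1,\dots$, so it obeys the same formula. It addresses the separate problem of lines that receive no light.

### 5.2 Locked Shutters and Block Length

The blocked algorithm of [1] minimizes the same objective on each block of $B$ frames, using the preceding block only as a starting point. For a locked shutter and blocks of at least one sweep, Corollary 4 shows that the largest safe block length is $\sqrt{N/k}$, up to logarithms. Reading more pixels per sample does not change this order. A slipping shutter needs no limit on the block length once $r(M-r)/N$ is a large multiple of $k\log^5P$.

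The eventual failure of a locked shutter does not depend on randomness. It occurs for every invertible optical matrix $H$, as shown at the end of Appendix A.3.

### 5.3 Near-Optimal Schedules

Reading the same pixels at every sample attains (3). However, a pixel may need several samples to reset between reads. Under this constraint, a rolling shutter that slips by half a sample per sweep has the largest capacity for long movies, within a factor of five.

**Theorem 5.** *Let $\ell\ge2$ be an integer. Every schedule in which consecutive reads of each pixel are at least $\ell$ samples apart satisfies*

$$
\sqrt{\kappa_T}\le\sqrt{M/\ell}+\sqrt P/T .
$$

*If $M$ is even and $(\ell+\frac12)M\le P$, the rolling shutter with $N=(\ell+\frac12)M$ meets this constraint and has $\kappa_T\ge M/(4\ell+2)$ for all $T$.*

A locked shutter can thus be improved by discarding pixels. On a $128\times128$ FPA read four lines at a time, $\kappa_T\to0$. If two lines are omitted from the cycle, then $\kappa_T>4$ for every $T$.

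### 5.4 Scope of the Results

Like the theory in [1], Theorem 1 uses cyclic convolution and a mean-zero PSF. Its constant and logarithms give no numerical guarantee for a sensor as small as $128\times128$, and we report no simulations.

The benefit of slipping relies on the assumption in (1) that all pixels in a sample see the same frame. If each line sees a different instant, the appropriate model has one line per sample and is locked.

Finally, Theorem 2 concerns the objective (2), which has no positivity constraint. Other algorithms, such as frame-wise $\ell^1$ minimization, can recover the sparse stationary sources that it loses.

## 6. Conclusion

The revisit times of a schedule determine, up to logarithms, how many changes per frame the differences algorithm can recover. For a rolling shutter the answer is $r(M-r)/N+N/T^2$. Quadratic decay with movie length is thus real for a locked shutter, and it stops at a positive level when the shutter slips. The exact logarithmic factors remain open, as does a matching theory for nonnegative PSFs of limited extent.

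## Appendix A. Theoretical Supplement

### A.1 Proof of Theorem 1

We first prove a lower bound for a single group of measurements. We then combine such groups using a clock that advances with the variation of the error.

The probabilistic input is the following case of Theorem 3.1 of Krahmer, Mendelson and Rauhut [11]. Let $\zeta$ be as in Theorem 1. Let $\mathcal A$ be a set of matrices with operator norm at most 1 and Frobenius norm at most $D$, whose Talagrand functional $\gamma_2$ in the operator norm is at most $\gamma$. Then, for $w>0$,

$$
\Pr\Big\{\sup_{B\in\mathcal A}\big|\|B\zeta\|_2^2-\|B\|_F^2\big|\ge c_1(\gamma^2+\gamma D+D)+w\Big\}
\le2\exp\Big(-c_2\min\Big\{\frac{w^2}{(\gamma+D)^2},w\Big\}\Big), \tag{8}
$$

where $c_1,c_2>0$ depend only on $S$. The covering argument in the next lemma is Maurey's empirical method, used as in [11, 12].

**Lemma 6.** *Let $m\ge2P$. Let $B_1,\dots,B_m$ be real matrices of a common size, with $P$ columns, at most $P$ rows, and operator norm at most 1. Write $B_c=\sum_ic_iB_i$. For $u\ge0$, put $\Lambda=C'_S(\log^4m+u)$, where $C'_S$ is a sufficiently large constant depending only on $S$. With probability at least $1-2\exp(-u)$,*

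$$
\|B_c\|_F^2\le2\|B_c\zeta\|_2^2+\Lambda\|c\|_1^2\qquad\text{for all }c\in\mathbb R^m .
$$

*Proof.* Let $\mathcal K=\{B_c:\|c\|_1\le1\}$, and let $\mathcal N(s)$ be its covering number in the operator norm. Each $B\in\mathcal K$ is the mean of a random matrix with values in $\{0,\pm B_1,\dots,\pm B_m\}$. Take independent copies $Z_1,\dots,Z_l$ of this matrix.

For fixed matrices $Z_i$ of this size and norm, and independent signs $\varepsilon_i$, Theorem 4.1.1 of [13] gives $\mathbb E\|\sum_i\varepsilon_iZ_i\|\le\sqrt{2l\log(2P)}$. By symmetrization,

$$
\mathbb E\Big\|B-\frac1l\sum_iZ_i\Big\|\le2\sqrt{\frac{2\log m}l}.
$$

There are at most $(2m+1)^l$ possible averages. Hence $\log\mathcal N(s)\le Cs^{-2}\log^2m$ for $0<s\le1$. A volume bound on the $\ell^1$ ball also gives $\log\mathcal N(s)\le m\log(3/s)$.

We use the second estimate below $s=m^{-1/2}$ and the first above it. Dudley's entropy integral ([11], equation (2.1)) then shows that every subset of $\mathcal K$ has $\gamma_2\le C\log^2m$.

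Apply (8) to $\mathcal A=\{B\in\mathcal K:\|B\|_F^2\le\Lambda\}$, with $D=\sqrt\Lambda$ and $w=\Lambda/4$. For large enough $C'_S$, the supremum in (8) is at most $\Lambda/2$ with probability at least $1-2\exp(-u)$.

Work on this event. If $\|B_c\|_F^2\le\Lambda\|c\|_1^2$, there is nothing to prove. Otherwise rescale $c$ so that $\|B_c\|_F^2=\Lambda$. Then $\|c\|_1<1$, so $B_c\in\mathcal A$ and $\|B_c\zeta\|_2^2\ge\frac12\|B_c\|_F^2$. ∎

For a movie $h$, write

$$
d^{(t)}=h^{(t)}-h^{(t-1)},\qquad \nu(h)=\max_{t<T}\|A^{(t)}h^{(t)}\|_2 .
$$

**Lemma 7.** *Let $\Lambda$ be as in Lemma 6, with $m=2P\tau$ and $u=\log(34\tau^3/\eta)$. With probability at least $1-\eta$, every movie $h$ of every length $T$ satisfies*

$$
\sqrt{\kappa_T}\sum_{t<T}\|d^{(t)}\|_2\le21\sqrt{\Lambda\log_2(16\tau)}\;V(h)+29\,T\sqrt M\,\nu(h), \tag{9}
$$

$$
\max_{t<T}\|h^{(t)}\|_2\le\sqrt2\,\nu(h)+\sqrt{\Lambda/M}\;V(h). \tag{10}
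$$

*Proof.* Intervals of times below consist of integers. Put $w_e=(H\Delta_eh)(p_e)$. Each read is an endpoint of at most two gaps, so

$$
\sum_ew_e^2\le4MT\,\nu(h)^2. \tag{11}
$$

*Step 1: finitely many events.* For $b\ge0$, let $E_b$ be the set of gaps of the infinite schedule that end in $[b\tau,(b+1)\tau)$. Every gap has $|J_e|\le\tau$. Hence the intervals of gaps in $E_b$ lie in

$$
U_b=[(b-1)\tau,(b+1)\tau)\cap[0,\infty).
$$

For times $\alpha\le s\le\beta$ in $U_b$, consider the family

$$
F=\{e\in E_b:\ s\in J_e\subseteq[\alpha,\beta]\}. \tag{12}
$$

Its gaps have distinct pixels, because the intervals belonging to one pixel are disjoint.

For a pixel $j$ and a time $t\in[\alpha,\beta]$, define a matrix $B_{j,t}$ with rows indexed by $F$. Row $e$ is the coordinate vector at $p_e-j$ if $t\in J_e$, and is zero otherwise. Since the pixels are distinct, $\|B_{j,t}\|\le1$.

Take coefficients $c_{j,t}=d^{(t)}(j)$. Row $e$ of $B_c$ is then a permutation of $\Delta_eh$, and $(B_c\zeta)_e=w_e$. After padding the list with zero matrices, Lemma 6 gives

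$$
\sum_{e\in F}\|\Delta_eh\|_2^2\le2\sum_{e\in F}w_e^2+\Lambda\Big(\sum_{t=\alpha}^\beta\|d^{(t)}\|_1\Big)^2 \tag{13}
$$

for all $h$. For $b\ge1$, the set $E_b$ is a time translate of $E_1$. Thus at most $2(2\tau)^3$ applications of Lemma 6 cover all the families (12).

The same construction with rows indexed by $\Omega_t$ gives

$$
M\|v\|_2^2\le2M\|A^{(t)}v\|_2^2+\Lambda\|v\|_1^2\qquad\text{for all }v\in\mathbb R^P .
$$

This takes $\tau$ further applications, and it implies (10) because $\|h^{(t)}\|_1\le V(h)$. All these events hold together with probability at least $1-34\tau^3\exp(-u)=1-\eta$. The remainder of the proof is deterministic.

*Step 2: a clock for one window.* Fix $T$ and $h$. Consider only indices $b$ with $b\tau<T$. Restrict $E_b$ to gaps ending before $T$, and $U_b$ to times before $T$. Put

$$
V_b=\sum_{t\in U_b}\|d^{(t)}\|_1,\qquad W_b^2=\sum_{e\in E_b}w_e^2 .
$$

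We claim that some probability measure $\mu_b$ on $U_b$ satisfies

$$
q_b^2:=\sum_{e\in E_b}\frac{\|\Delta_eh\|_2^2}{\mu_b(J_e)}\le64\Lambda\log_2(16\tau)V_b^2+64|U_b|W_b^2 . \tag{14}
$$

This is trivial if $V_b=0$. Otherwise set

$$
\mu_b(t)=\frac{\|d^{(t)}\|_1}{2V_b}+\frac1{2|U_b|}.
$$

Say that a gap has *level* $j\ge0$ if $2^{-j}\le\mu_b(J_e)<2^{1-j}$. Every level that occurs has $2^j<4|U_b|\le8\tau$. So there are at most $\log_2(16\tau)$ levels, and the sum of $2^j$ over them is at most $8|U_b|$.

Fix a level $j$. Represent the times of $U_b$, in order, by consecutive half-open subintervals of $[0,1)$ with lengths $\mu_b(t)$. For $0\le i<2^j$, let $s_i$ be the time whose subinterval contains $i2^{-j}$. The interval of every gap of level $j$ contains some $s_i$.

Let $[\alpha_i,\beta_i]$ be the union of the level-$j$ intervals that contain $s_i$, omitting $i$ if there are none. Two of these intervals cover the union, so $\mu_b([\alpha_i,\beta_i])<4\cdot2^{-j}$. It follows that

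$$
\sum_{t=\alpha_i}^{\beta_i}\|d^{(t)}\|_1\le8\cdot2^{-j}V_b .
$$

Let $F_i$ be the family (12) determined by $\alpha_i,s_i,\beta_i$. These families cover the gaps of level $j$. A gap in any $F_i$ has measure less than $4\cdot2^{-j}$, so its subinterval contains at most four grid points. It therefore belongs to at most four of the families. By (13), the contribution of level $j$ to $q_b^2$ is at most

$$
2^j\sum_i\Big(2\sum_{e\in F_i}w_e^2+64\Lambda\,4^{-j}V_b^2\Big)\le8\cdot2^jW_b^2+64\Lambda V_b^2 .
$$

Summing over levels proves (14). Although $\mu_b$ depends on $h$, each $F_i$ belongs to the collection fixed in Step 1.

*Step 3: joining the windows.* Let $\mu=\sum_bq_b\mu_b/\sum_bq_b$, or take any $\mu$ if all $q_b$ vanish. The gaps in $E_b$ contribute at most $q_b\sum_{b'}q_{b'}$ to $Q(h,\mu)$. Hence $Q(h,\mu)^{1/2}\le\sum_bq_b$.

Each time lies in at most two windows, so $\sum_bV_b\le2V(h)$ and $\sum_b|U_b|\le2T$. Now (14), Cauchy–Schwarz and (11) give

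$$
Q(h,\mu)^{1/2}\le16\sqrt{\Lambda\log_2(16\tau)}\;V(h)+16\sqrt2\,T\sqrt M\,\nu(h). \tag{15}
$$

*Step 4: from light curves to movies.* We use the classical Gaussian averaging argument for vector-valued inequalities, which goes back to Marcinkiewicz and Zygmund. Keep $h$ and $\mu$ fixed. Let $g\in\mathbb R^P$ be an auxiliary standard Gaussian vector, and set $f(t)=\langle g,h^{(t)}\rangle$. Then

$$
\mathbb E\,V(f)=\sqrt{2/\pi}\sum_t\|d^{(t)}\|_2,\qquad \mathbb E\,Q(f,\mu)=Q(h,\mu).
$$

By definition, $\sqrt{\kappa_T}\,V(f)\le Q(f,\mu)^{1/2}$. Taking expectations and using Jensen's inequality,

$$
\sqrt{\kappa_T}\sum_t\|d^{(t)}\|_2\le\sqrt{\pi/2}\;Q(h,\mu)^{1/2}.
$$

Together with (15), this proves (9). ∎

*Proof of Theorem 1.* We follow the usual route from an $\ell^2$–$\ell^1$ inequality to recovery [14]. Work on the event of Lemma 7, and choose $C_S$ so that (4) implies

$$
\kappa_T\ge84^2\,k\Lambda\log_2(16\tau). \tag{16}
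$$

Both $\hat x$ and $x^*$ are feasible, so $h=\hat x-x^*$ has $\nu(h)\le2\epsilon$. Put

$$
X=\sqrt k\sum_t\|d^{(t)}\|_2,\qquad Y=T\epsilon\sqrt{kM/\kappa_T},\qquad \Sigma=\Sigma_k(x^*).
$$

By (9) and (16), $X\le\frac14V(h)+58Y$.

Let $\mathcal I$ index the $k$ entries of largest magnitude in each frame difference of $x^*$. Since $V(x^*+h)\le V(x^*)$, the triangle inequality gives $\|d_{\mathcal I^c}\|_1\le\|d_{\mathcal I}\|_1+2\Sigma$. Also $\|d_{\mathcal I}\|_1\le X$, so $V(h)\le2X+2\Sigma$. Combining the two inequalities yields

$$
X\le\Sigma+116Y,\qquad V(h)\le4\Sigma+232Y .
$$

The first of these is (6). By (16) and (3), $k\Lambda\le\kappa_T/168^2\le M/168^2$. Substituting the second into (10) therefore gives

$$
\max_t\|h^{(t)}\|_2\le2\sqrt2\,\epsilon+\frac{4\Sigma}{168\sqrt k}+\frac{232}{168}T\epsilon,
$$

which implies (5). ∎

### A.2 Proof of Theorem 2

We construct $\tilde x$ by interpolating each sensor pixel between its reads, linearly in the clock $\mu$, and then inverting the optics.

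Let $\mu$ attain $\kappa_T(f)$. Define $\phi_t\in\mathbb R^P$ by $\phi_t(p)=\Delta_ef/\mu(J_e)$ if $p$ has a gap $e$ with $t\in J_e$, and by $\phi_t(p)=0$ otherwise. These values are finite, and

$$
\sum_t\mu(t)\|\phi_t\|_2^2=Q(f,\mu). \tag{17}
$$

Write $\odot$ for the entrywise product.

**Lemma 8.** *Let $H$ be any invertible matrix and let $x^{*(t)}=f(t)v$. Put*

$$
u_t=H^{-1}(\phi_t\odot Hv),\qquad \tilde x^{(t)}=\sum_{s=0}^t\mu(s)u_s .
$$

*Then $\tilde x$ has the same noiseless measurements as $x^*$, and*

$$
V(\tilde x)^2\le P\sum_t\mu(t)\|u_t\|_2^2 .
$$

*Proof.* Let $p\in\Omega_t$. The intervals of the gaps of $p$ that end by time $t$ partition $[0,t]$. Summing over these gaps,

$$
(H\tilde x^{(t)})(p)=(Hv)(p)\sum_e\Delta_ef=(Hv)(p)f(t).
$$

Also $V(\tilde x)=\sum_t\mu(t)\|u_t\|_1$, so the bound follows from Cauchy–Schwarz. ∎

*Proof of Theorem 2.* In this proof, hats denote the unitary Fourier transform. The coefficients $\hat\zeta(\xi)$ have second moment 1 and are independent across the classes $\{\xi,-\xi\}$. If $\xi\ne-\xi$, then $|\hat\zeta(\xi)|^2$ is a standard exponential variable. The remaining coefficients, of which there are at most four, are real standard Gaussians.

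Let $G$ be the event that $|\hat\zeta(\xi)|^2\ge\eta/(4P)$ whenever $\xi\ne-\xi$, and $|\hat\zeta(\xi)|\ge\eta/16$ whenever $\xi=-\xi$. A union bound gives $\Pr(G^c)\le\eta/2$. On $G$ the matrix $H$ is invertible.

We claim that, for all frequencies $\xi,\theta$,

$$
\mathbb E\Big[\mathbf 1_G\frac{|\hat\zeta(\theta)|^2}{|\hat\zeta(\xi)|^2}\Big]\le\Gamma:=\frac{16\log(3P)}\eta . \tag{18}
$$

The ratio is 1 when $\theta=\pm\xi$. Otherwise, keep only the constraint at $\xi$ and use independence. In the exponential case the expectation is at most

$$
\int_{\eta/(4P)}^\infty \frac{\exp(-s)}s\,ds\le1+\log(4P/\eta).
$$

In the real case it is at most $\int_{\eta/16}^\infty s^{-2}\,ds=16/\eta$. This proves (18).

By the convolution theorem,

$$
\hat u_t(\xi)=\frac1{\sqrt P}\sum_\theta\hat\phi_t(\xi-\theta)\,\hat v(\theta)\,\frac{\hat\zeta(\theta)}{\hat\zeta(\xi)} .
$$

Translating $\zeta$ preserves its distribution, all its Fourier moduli, and the event $G$. For $\theta\ne\theta'$, some translation multiplies $\hat\zeta(\theta)\overline{\hat\zeta(\theta')}$ by a constant other than 1. The cross terms in $\mathbb E[\mathbf 1_G|\hat u_t(\xi)|^2]$ therefore vanish. By (18) and Parseval's identity,

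$$
\mathbb E\big[\mathbf 1_G\|u_t\|_2^2\big]\le\frac\Gamma P\|\phi_t\|_2^2\|v\|_2^2 .
$$

Since $V(x^*)=V(f)\|v\|_1$, Lemma 8 and (17) give

$$
\mathbb E\big[\mathbf 1_GV(\tilde x)^2\big]\le\Gamma\,Q(f,\mu)\|v\|_2^2=\frac{\Gamma\,\kappa_T(f)}k\,V(x^*)^2 .
$$

Markov's inequality at probability $\eta/2$ proves (7), because $\sqrt{32}<6$.

Finally, let $f$ attain $\kappa_T$, and let $f_+$ and $f_-$ be its positive and negative parts. We have $Q(f_\pm,\mu)\le Q(f,\mu)$, and one of the two parts has variation at least $V(f)/2$. That part is the required nonnegative light curve. ∎

### A.3 Proof of Theorem 3

**Lemma 9.** *For any schedule and any nonzero light curve $f$,*

$$
V(f)\sqrt{\kappa_T(f)}\le\Big(\sum_{e\text{ initial}}|\Delta_ef|^2\Big)^{1/2}+\Big(T\sum_{e\text{ not initial}}\frac{|\Delta_ef|^2}{|J_e|}\Big)^{1/2}.
$$

*Proof.* Call the two quantities in parentheses $Q_0$ and $Q_1$. Let $\mu$ place mass $\beta$ at time 0 and spread the remaining mass uniformly. The interval of every initial gap contains 0, so $Q(f,\mu)\le Q_0/\beta+Q_1/(1-\beta)$. The infimum over $0<\beta<1$ is $(\sqrt{Q_0}+\sqrt{Q_1})^2$. ∎

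*Proof of Theorem 3.* Read number $tM+i$, where $0\le i<M$, repeats the pixel of read number $(t-R)M+i-r$ whenever the latter is nonnegative. Hence $r$ of the gaps ending at time $t$ have interval $J_t'=(t-R-1,t]\cap[0,T)$. The other $M-r$ have interval $J_t''=(t-R,t]\cap[0,T)$.

*Lower bound from slipping.* Suppose $r>0$. Put $a_t=f(t)-f(t-R-1)$ and $b_t=f(t)-f(t-R)$. Then

$$
Q(f,\mu)=\sum_{t<T}\Big(\frac{r\,a_t^2}{\mu(J_t')}+\frac{(M-r)\,b_t^2}{\mu(J_t'')}\Big),\qquad f(t)-f(t-1)=a_t-b_{t-1},
$$

where $b_{-1}=0$. Each time lies in at most $R+1$ of the intervals $J_t'$ and at most $R$ of the intervals $J_t''$. By Cauchy–Schwarz,

$$
V(f)^2\le\Big(\sum_t\big(|a_t|+|b_t|\big)\Big)^2\le\Big(\frac{R+1}r+\frac R{M-r}\Big)Q(f,\mu)=\frac{N+M-2r}{r(M-r)}\,Q(f,\mu).
$$

This is the lower bound in (b). Since $N\ge2M$, it implies $\kappa_T\ge\frac23r(M-r)/N$, which is also true when $r=0$.

*Lower bound from the initial condition.* Suppose $T\ge N/M$. Let $Q_p$ be the contribution of pixel $p$ to $Q(f,\mu)$. Its intervals are disjoint, so Cauchy–Schwarz gives

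$$
Q_p\ge\Big(\sum_{e:\,p_e=p}|\Delta_ef|\Big)^2\ge f(t)^2\qquad\text{whenever }p\in\Omega_t .
$$

Each pixel is read at most $\lceil TM/N\rceil\le2TM/N$ times. Summing over all reads and using $V(f)\le2\sqrt T\|f\|_2$, we obtain

$$
Q(f,\mu)\ge\frac N{2T}\|f\|_2^2\ge\frac N{8T^2}V(f)^2 .
$$

The two lower bounds give $K_T\le(\frac32+8)\kappa_T\le10\kappa_T$.

*Upper bounds.* Let $q=N/M=R+r/M$. Suppose $f(t)=\Phi(t)$ for $0\le t<T$, where $\Phi:\mathbb R\to\mathbb R$ has period $q$ and Lipschitz constant $\lambda$. A non-initial gap of length $R$ has $|\Delta_ef|\le\lambda r/M$. One of length $R+1$ has $|\Delta_ef|\le\lambda(M-r)/M$. The non-initial gaps ending at any one time therefore satisfy

$$
\sum_e\frac{|\Delta_ef|^2}{|J_e|}\le\lambda^2\,\frac{(M-r)r^2+r(M-r)^2}{RM^2}=\lambda^2\,\frac{r(M-r)}{N-r}.
$$

There are at most $N$ initial gaps, so Lemma 9 gives

$$
V(f)\sqrt{\kappa_T(f)}\le\sqrt N\,\|\Phi\|_\infty+\lambda T\sqrt{\frac{r(M-r)}{N-r}} . \tag{19}
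$$

For (a), let $\omega=2\pi\lfloor q/2\rfloor/q$, which lies in $(\pi/2,\pi]$. The sequence $\exp(i\omega t)$, extended by zero to negative times, has increments of modulus at least 1 for all $t\ge0$. Hence one of the four positive and negative parts of $\cos\omega t$ and $\sin\omega t$ gives a light curve with $V(f)\ge T/4$. This part has values in $[0,1]$, period $q$, and Lipschitz constant at most $\pi$. Since $N-r\ge2N/3$, (19) and Cauchy–Schwarz give

$$
\kappa_T(f)\le16\big(1+\tfrac32\pi^2\big)K_T\le256K_T .
$$

For (b), take $\Phi(t)=\operatorname{dist}(t+1,q\mathbb Z)$, so that $\lambda=1$ and $\|\Phi\|_\infty=q/2$. We have $|f(t)-f(t-1)|=1$ unless the real interval $(t,t+1)$ contains a multiple of $q/2$. Therefore $V(f)\ge T(1-2/q)$, which is positive because $r>0$. Divide (19) by $V(f)$ and let $T\to\infty$. ∎

For a locked shutter, (19) shows that the light curve in (a) has $\min_\mu Q(f,\mu)\le N$. For any invertible $H$, Lemma 8 and (17) then give

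$$
V(\hat x)\le\sqrt{PN}\,\|H^{-1}\|\,\|Hv\|_\infty .
$$

This bound is independent of $T$, whereas $V(x^*)\ge T\|v\|_1/4$. Recovery therefore fails for large $T$, even when $v$ is a single pixel.

### A.4 Proofs of Corollary 4 and Theorem 5

*Proof of Corollary 4.* Part (a) follows from Theorems 1 and 3, with $\tau=N\le P$ and $\eta=0.01$.

For (b), let $I$ be the given set and take $x^{*(t)}=f(t)\mathbf 1_I$, with $f$ from Theorem 3(a). For large enough $C$, Theorem 2 gives $V(\hat x)\le\frac12V(x^*)$ with probability at least $0.99$. Restricting $h=\hat x-x^*$ to the pixels of $I$,

$$
\frac{kT}8\le\frac12V(x^*)\le V(h_I)\le2\sqrt k\sum_t\|h^{(t)}\|_2 .
$$

Dividing by $2T\sqrt k$ proves the claim. ∎

*Proof of Theorem 5.* Let $f$ equal 1 at even times and 0 at odd times. Then $V(f)=T$ and $|\Delta_ef|\le1$. There are at most $P$ initial gaps. There are at most $MT$ other gaps, each of length at least $\ell$. Lemma 9 now gives the upper bound. The lower bound is Theorem 3(b) with $R=\ell$ and $r=M/2$. ∎
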